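# DUAL SOLUTIONS IN THE LINEAR PROGRAMMING APPROXIMATION OF MATHER'S PROBLEM NEED NOT CONVERGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granieri approximated Mather's problem by finite dimensional linear programs and asked whether the solutions of the dual programs converge. We show that every choice of solutions may diverge, even for a Lagrangian on $\mathbb T^2$ with trigonometric polynomial coefficients whose unique minimizing measure lies on a hyperbolic periodic orbit. In our examples the optimal cohomology classes form a segment. With $C^\infty$ coefficients, any nonempty compact subset of its interior occurs as the set of limit points. For mechanical Lagrangians and rotation vectors with large positive components, we prove that every limit point is a forward weak KAM solution.

**Mathematics Subject Classification.** 37J51, 49L25, 65K10, 90C05.

**Keywords and phrases.** Mather problem, linear programming, duality, selection problem.

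## 1. INTRODUCTION

Mather's variational principle [10] can be read as an infinite dimensional linear program, whose dual leads to the Hamilton-Jacobi equation [5]. Granieri [9] discretized this program on the flat torus and studied the convergence of the minimizing measures and of the optimal values. His paper ends by asking whether the solutions of the discrete dual problems converge as well. In this paper we answer that question and study the possible sets of limit points.

### 1.1. Mather's problem and its dual

Let $L:\mathbb T^N\times\mathbb R^N\to\mathbb R$ be of class $C^2$, strictly convex and superlinear in $v$, and let $H$ be its Hamiltonian. A compactly supported probability measure $\mu$ is *closed* if $\int D\phi(x)\cdot v\,d\mu=0$ for all $\phi\in C^1(\mathbb T^N)$. Given $Q\in\mathbb R^N$, Mather's problem is
$$\min\Big\{\int L\,d\mu\ :\ \mu\text{ closed},\ \int v\,d\mu=Q\Big\}.\tag{1.1}$$
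The unknown of the dual problem is a triple $y=(u,E,P)$, where $u$ is Lipschitz, $u(0)=0$, $E\in\mathbb R$ and $P\in\mathbb R^N$:
$$\max\{E+P\cdot Q\ :\ H(x,P+Du)\le -E\ \text{ a.e.}\}.\tag{1.2}$$
Mollifying $u$ shows that the value of (1.2) does not exceed that of (1.1).

### 1.2. The linear programming problems

Set $h=1/n$, $I=(h\mathbb Z/\mathbb Z)^N$ and $J=\{j\in h\mathbb Z^N:|j|_\infty<n\}$. The discrete problem is
$$\min\sum_{I\times J}L(i,j)\mu_{i,j},\qquad
\begin{cases}\mu_{i,j}\ge0,\quad \sum\mu_{i,j}=1,\quad \sum j\,\mu_{i,j}=Q,\\ \sum_j\sum_{l=1}^N j_l(\mu_{i-he_l,j}-\mu_{i,j})=0\quad\forall i\in I.\end{cases}\tag{1.3}$$
Write $D^n_lu(i)=(u(i+he_l)-u(i))/h$ and $p(i)=P+D^nu(i)$. The dual of (1.3), with $u:I\to\mathbb R$ and $u(0)=0$, is
$$\max\{E+P\cdot Q\ :\ E+j\cdot p(i)\le L(i,j)\quad\forall (i,j)\in I\times J\}.\tag{1.4}$$
By *slackness* we mean that every solution of (1.4) gives equality at every pair $(i,j)$ charged by a solution of (1.3). We say that $y_n\to y$ if $E_n\to E$, $P_n\to P$ and $\max_I|u_n-u|\to0$.

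The program of [9] assumes $L(0,0)=0$ and contains a penalization. It admits the velocities $|j|_\infty=n$ at cost $n$, and a negative atom at the origin at a unit cost $\omega_n\to+\infty$. The next lemma transfers our results to that program.

**Lemma 1.1.** *There are $C,R$ such that, for large $n$, problems (1.3) and (1.4) have solutions, and every solution of (1.4) satisfies $|E|+|P|+\max_I|p|\le C$. Its constraints hold for all $j\in h\mathbb Z^N$, strictly if $|j|_\infty\ge R$.*

*If $\varepsilon>0$ is small and $n$ is large, the penalized program for $\varepsilon(L-L(0,0))$ has the same minimizers as (1.3). Its dual solutions are the triples $\varepsilon(u,E-L(0,0),P)$, where $(u,E,P)$ solves (1.4).*

*Proof.* The triple $(0,\min L,0)$ is admissible, so only triples of value at least $\min L$ matter. Fix an integer $m\ge|Q|_\infty+1$, and use only the constraints with $j\in\mathbb Z^N$, $|j|_\infty\le m$. Averaging in $i$ and taking convex combinations in $j$ gives $E+P\cdot v\le C$ for $|v|_\infty\le m$. Hence $P\cdot(v-Q)\le C-\min L$. This bounds $P$, then $E$, and then $p$, by the choice $j=\pm e_l$. Superlinearity provides $R$. Existence follows by compactness and duality.

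After rescaling, the penalized dual has the additional constraints
$$\varepsilon(E-L(0,0)+j\cdot p)\le n\quad(|j|_\infty=n),\qquad \varepsilon(E-L(0,0))\ge-\omega_n .$$
They are strict on the bounded set just found, if $\varepsilon$ is small and $n$ is large. The dual solutions therefore correspond, and so do the primal ones by slackness. $\square$

**Remark 1.1.** Some smallness is needed for the penalized program. Spread the mass $|Q_l|/n$ uniformly over $I\times\{n\,\mathrm{sign}(Q_l)e_l\}$ for each $l$, and put the rest at the origin. This measure is admissible and costs $\sum_l|Q_l|$, whereas the value of (1.1) is superlinear in $Q$. Thus the convergence of values stated in [9, Thms. 2.2 and 3.2] fails for large $Q$. Our examples do not use this defect, and their values converge.

We shall use two families $L_\lambda$, affine in a parameter $\lambda$ that ranges over a compact interval. The constants of Lemma 1.1 are then uniform in $\lambda$.

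**Lemma 1.2.** *For such a family and fixed large $n$, the set of pairs $(\lambda,y)$, where $y$ solves (1.4) for $L_\lambda$, is compact and connected.*

*Proof.* A small change of the costs can be absorbed by $E$, so the optimal value is continuous in $\lambda$. Hence the set is closed, and it is bounded. It projects onto an interval with convex fibers, so it is connected. $\square$

The velocity grid will enter through the function
$$G(\xi)=\max_{b\in h\mathbb Z}\big(b\xi-\tfrac12b^2\big)=\tfrac12\xi^2-\tfrac12\operatorname{dist}(\xi,h\mathbb Z)^2\ge0.$$
The subdifferential $\partial G(\xi)$ is the convex hull of the points of $h\mathbb Z$ nearest to $\xi$. It is a single point unless $\xi\in h(\mathbb Z+\frac12)$, in which case we call $\xi$ a *corner*.

### 1.3. Description of the results

Since (1.4) may have many solutions, the real question is whether *some* choice of them converges. We show that none need converge, even when the minimizing measure is unique and hyperbolic. In our examples on $\mathbb T^2$, the optimal vectors $P$ fill a segment, and the limit points of $P_n$ can form any prescribed nonempty compact subset of its interior (see Thm. 2.1). Finite sets and compact subintervals are obtained with trigonometric polynomials. Moreover, adding an arbitrarily small exact form to $L$, which does not change (1.1), can turn the prescribed set into its convex hull.

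In the positive direction, we consider $L=\frac12|v|^2+V(x)$ and $Q$ with large positive components. Then all limit points solve the Hamilton-Jacobi equation on the whole torus, although (1.4) imposes only inequalities (see Thm. 3.1).

Problem (1.4) is close to the minimax scheme of Gomes and Oberman [8] for the effective Hamiltonian. The selection of solutions for a *fixed* class $P$ has been studied for vanishing viscosity in [1,3], and for the Lax-Friedrichs scheme by Soga [12], whose random walk viewpoint is related to ours. Camilli and Mendico [4] prove subsequential convergence for a fully discrete Lax-Oleinik scheme. An example of nonconvergence for vanishing viscosity is due to Liu, Tran and Yu; it is described and adapted in [11, Sect. 4.2]. In these settings the limit points are viscosity solutions for the given $P$, so divergence is impossible when the Aubry set is a single periodic orbit.

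The mechanism here is different. A discrete minimizer charges every node, and its very small tails determine $P_n$. A tail is cut off where a component of the velocity is rounded to zero, and the place where this happens depends on the fractional part of $nQ_1$. The construction uses the velocity grid and an exact coincidence between coefficients. We make no claim about generic Lagrangians.

## 2. DUAL SOLUTIONS WITH PRESCRIBED LIMIT POINTS

In this section $N=2$, $r=1/\sqrt2$ and $Q=(r,r)$.

**Theorem 2.1.** *Let $K\subset(-1,1)$ be nonempty and compact. There exist a $C^\infty$ Lagrangian $L$ with constant positive definite $D^2_vL$, a function $\Phi\in C^\infty(\mathbb T^2)$ and $\lambda_0>0$ such that the Lagrangians $L_\lambda=L+\lambda D\Phi\cdot v$, $|\lambda|\le\lambda_0$, have the following properties.*

1. *Problem (1.1) has a unique solution, carried by a hyperbolic periodic orbit. The values and the minimizers of (1.3) converge to those of (1.1).*
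2. *The vectors $P$ occurring in solutions of (1.2) are exactly $P^\kappa=\frac\kappa8(1,-1)$, $\kappa\in[-1,1]$. There is a continuous curve of solutions $y^\kappa=(u^\kappa,0,P^\kappa)$, depending on $\lambda$, with the $u^\kappa$ pairwise distinct and not of class $C^1$ for $|\kappa|<1$.*
3. *There is a compact set $K_\lambda$, with $K\subset K_\lambda\subset\operatorname{conv}K$, such that every sequence of solutions $y_n$ of (1.4) has exactly the limit points $y^\kappa$, $\kappa\in K_\lambda$.*
4. *$K_\lambda=K$ for almost every $\lambda$, while $K_\lambda=\operatorname{conv}K$ for a residual set of $\lambda$.*

*If $K$ is finite, $\Phi$ and the coefficients of $L$ can be taken to be trigonometric polynomials.*

By Lemma 1.1, any $K$ with at least two points gives a negative answer to the question of [9]. We split the proof into several lemmas.

### 2.1. Construction of the Lagrangian

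Set $s=x_1-x_2$. We take
$$L_\lambda=\tfrac12(v_1-v_2)^2+\gamma_\lambda(s)(v_1-v_2)+\tfrac12f(s)^2+\tfrac12(v_2-g(s))^2,\qquad\gamma_\lambda=\gamma+\lambda\chi,\tag{2.1}$$
and $\Phi=\int_0^s\chi$. We also set $\Lambda=[\frac12,\frac34]$ and $\kappa(s)=1-16\int_0^sf$ for $s\in[0,1]$.

**Lemma 2.1.** *There are smooth 1-periodic functions $\tilde f>0$, $g\ge0$, $\gamma$, $\chi$, and a compact set $Z\subset(0,\frac14)$, such that the following hold with $f=|\sin\pi s|\,\tilde f$, $z_0=\min Z$ and $z_1=\max Z$.*

**(H1)** *We have $\int_0^1f=\frac18$, $\int_0^1\gamma=\int_0^1\chi=0$ and $\kappa(Z)=K$. The functions $f-|s|$, $g-r$, $\gamma-s$ and $\chi$ are $O(|s|^{21})$ at $0$.*

**(H2)** *On $[0,z_1]$ we have $f\le g$, with equality exactly on $Z$, and $|g-1|\le C(g-f)^2$. Immediately to the right of $z_1$ we have $f>g$.*

**(H3)** *For $z\in Z$ we have $\gamma'(z)=\frac38-z$ and $\chi'(z)=1$.*

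**(H4)** *One of the following holds.*

- *(a) The zero set of $g$ is $\Lambda$, and $\gamma'+f'\ge3$ on $\Lambda$.*
- *(b) $g>0$, $Z$ is finite, $g-f$ vanishes to order at most two on $Z$, and*
$$\int_0^{z_1}\log\frac{g-f}{10g}\,ds+\int_\Lambda\log\frac fg\,ds>0.\tag{2.2}$$

*If $K$ is finite, the four functions can be taken to be trigonometric polynomials.*

*Proof.* Let $Y=\{(1-\kappa)/16:\kappa\in K\}\subset(0,\frac18)$. Choose a smooth $\varphi\ge0$ whose zero set is the closure of $Y\setminus\{\max Y\}$, with double zeros if $Y$ is finite. Set $A(X)=1+\epsilon(X-\max Y)\varphi(X)$, with $\epsilon>0$ so small that $A\ge\frac23$ on $[0,\frac18]$.

Let $z_0=2\min Y$ and solve $X'=A(X)$, $X(z_0)=\min Y$. The solution reaches $\max Y$ at a time $z_1\le2\max Y<\frac14$. Put $Z=X^{-1}(Y)$, and $f=X'$ near $[z_0,z_1]$. Extend $f$ smoothly and positively to $(0,1)$ so that $f=s$ near $0$, $f=1-s$ near $1$, $f<1$ on $(0,z_0)$, and
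$$\int_0^{z_0}f=\frac{z_0}2,\qquad\int_{z_1}^1f=\frac18-\max Y.$$
Then $\int_0^sf=X(s)$ on $[z_0,z_1]$, so $\kappa(Z)=K$.

Take $g=r$ near $0$, $g=1$ near $[z_0,z_1]$, $g>f$ on $[0,z_0)$, and $g>0$ off $\Lambda$. On $\Lambda$, let $g=0$ if $K$ is infinite. If $K$ is finite, let $g$ be a positive constant on $\Lambda$, small enough for (2.2). The conditions on $\gamma$ and $\chi$ concern disjoint closed sets and the mean values, so they can all be met.

If $K$ is finite, approximate $\tilde f,g,\gamma,\chi$ in $C^{21}$ by trigonometric polynomials. In doing so, keep their Taylor polynomials of degree $20$ on $\{0\}\cup Z$, the means of $\gamma$ and $\chi$, and the integrals $\int_0^zf$ for $z\in Z\cup\{1\}$. This is possible because a dense linear subspace meets every closed affine subspace of finite codimension in a dense subset. The ratio of the new $g-f$ to the old one tends to $1$ uniformly near $[0,z_1]$. Hence (H1)–(H3) and (H4b) persist. $\square$

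We fix $\lambda_0<\frac18$ so small that, in case (H4a), $\gamma_\lambda'+f'\ge2$ on $\Lambda$. Note that $\gamma_\lambda'<\frac12$ on $Z$. All estimates below hold for large $n$, uniformly in $|\lambda|\le\lambda_0$.

**Lemma 2.2.** *Problem (1.1) has value $0$ and a unique solution, carried by a hyperbolic periodic orbit. Assertion 2 of Theorem 2.1 holds.*

*Proof.* The term containing $\gamma_\lambda$ is exact, and the other terms of (2.1) are nonnegative. They vanish together only on $\{s=0,\ v=Q\}$. This set carries exactly one closed probability measure, which is therefore the unique minimizer.

With $T=p_1+p_2$, the Hamiltonian is
$$H=\tfrac12(p_1-\gamma_\lambda)^2-\tfrac12f^2+gT+\tfrac12T^2 .$$
The quantity $T$ is conserved, and $\ddot s=(f^2/2)'-g'T$. The linearization along the orbit is $\ddot s=s$, so the orbit is hyperbolic.

For $\sigma\in[0,1]$ and $\kappa=\kappa(\sigma)$, define $u^\kappa=U(s)$ by $U(0)=0$ and
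$$\kappa/8+U'(s)=\gamma_\lambda(s)+\operatorname{sign}(s-\sigma)f(s),\qquad0<s<1.\tag{2.3}$$
Then $U$ is periodic and $y^\kappa$ is admissible with value $0$, hence optimal. For $0<\sigma<1$, the only singularity of $U$ is at $\sigma$.

Conversely, let $(u,E,P)$ solve (1.2). Averaging along the direction $(1,1)$, we may assume $u=U(s)$. With $T=P_1+P_2$ we have $E=-rT$. Letting $s\to0$ in $H\le rT$ gives $T=0$. Then $|P_1+U'-\gamma_\lambda|\le f$, so $|P_1|\le\frac18$. $\square$

### 2.2. Reduction to a cycle

Problems (1.3) and (1.4) are invariant under translation by $(h,h)$. By averaging, for each $n$ and $\lambda$ we can fix an invariant solution of each. Index the diagonals of $I$ by $s_k=kh$, $k\in\mathbb Z/n\mathbb Z$, and write $f_k=f(s_k)$, $g_k=g(s_k)$.

Set $T=P_1+P_2$. On the $k$th diagonal, $p=(q_k,\,T-q_{k-1})$ for a periodic sequence $(q_k)$ with mean $P_1$. Every pair $(T,(q_k))$ arises from some invariant $(u,P)$. Define
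$$\xi_k=q_k-\gamma_\lambda(s_k),\qquad\eta_k=g_k+T+q_k-q_{k-1},\qquad h\tau_k=T+\gamma_\lambda(s_k)-\gamma_\lambda(s_{k-1}).$$
By Lemma 1.1, $\xi_k$ and $\eta_k$ are bounded. They satisfy
$$\eta_k-\xi_k=g_k-\xi_{k-1}+h\tau_k.\tag{2.4}$$
The objective is $E+rT$. Since $(j_1-j_2,j_2)$ ranges over $h\mathbb Z^2$, the constraints read
$$G(\xi_k)+G(\eta_k)\le S_k:=\tfrac12(f_k^2+g_k^2)-E.\tag{2.5}$$

Let $\rho_k$ be the mass of the $k$th diagonal and $(a_k,b_k)$ its mean velocity. If $\rho_k>0$, slackness gives equality in (2.5), and
$$a_k-b_k\in\partial G(\xi_k),\qquad b_k\in\partial G(\eta_k).\tag{2.6}$$
The closedness constraint says that $\rho_ka_k-\rho_{k+1}b_{k+1}$ is independent of $k$. Its sum is $Q_1-Q_2=0$, so
$$\rho_ka_k=\rho_{k+1}b_{k+1}.\tag{2.7}$$

With $\{\cdot\}$ denoting the fractional part, set
$$t_n=\tfrac12-\{nr\},\qquad E^0=\tfrac12r^2-G(r+ht_n)=-rht_n+O(h^2).$$

**Lemma 2.3.** *We have $T=ht_n+O(h^8)$ and $E=E^0+O(h^8)$.*

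*Proof.* Let $r_-<r<r_+$ be the neighbours of $r$ in $h\mathbb Z$. Their midpoint is $r+ht_n$, so $E^0+r_\pm ht_n=\frac12(r_\pm-r)^2$.

Fix $b\in\{r_-,r_+\}$. For integers $|k|\le n/4$, use the constraint of (1.4) with $j=(b-kh,b)$. By (H1),
$$E+bT+(b-kh)q_k-bq_{k-1}\le\tfrac12(b-r)^2+C|kh|^{21}.$$
Multiply by the weights defined by $\alpha_0=1$, $\alpha_{k+1}b=\alpha_k(b-kh)$, and sum. These weights satisfy $0<\alpha_k\le Ce^{-chk^2}$. The terms in $q$ telescope to an exponentially small remainder, and $\sum\alpha_k|kh|^{21}\le Ch^{10}$. Thus the affine function
$$\ell(b)=E-E^0+b(T-ht_n)$$
satisfies $\ell(r_\pm)\le Ch^{10}$.

Next we build a competitor. Let $q=\gamma_\lambda+\psi\,(s^{19}-\gamma_\lambda)$, where $0\le\psi\le1$ is a cutoff with small support, equal to $1$ near $0$. Then $|q-\gamma_\lambda|<f$ on $(0,1)$. Insert $q(s_k)$, $ht_n$, $E^0$ in place of $q_k,T,E$ in (2.5). Near $s=0$, the left side minus the right side is at most
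$$-\tfrac12s_k^{20}+Chs_k^{18}+Ch^{19}\le C'h^{10}.$$
Elsewhere it is at most $-c+Ch$. Lowering $E^0$ by $C'h^{10}$ therefore gives an admissible triple, and optimality yields $\ell(r)\ge-C'h^{10}$.

Since $r$ is a quadratic irrational, $|r-r_\pm|\ge ch^2$. The three inequalities for $\ell$ show that its slope, and then its constant term, are $O(h^8)$. $\square$

In particular $\tau_k=t_n+\gamma_\lambda'(s_k)+O(h)$, and the optimal value $E+rT$ is $O(h^2)$. All minimizers of (1.3) are supported in $|j|_\infty\le R$. Their weak limits are closed, with mean velocity $Q$ and action $0$. Together with Lemma 2.2, this proves assertion 1.

**Lemma 2.4.** *For every $k$, the numbers $\rho_k,a_k,b_k$ are positive. Any two solutions of (1.4) differ by $O(h)$.*

*Proof.* Since $\sum\rho_ka_k=r$, some $\rho_ka_k$ is positive. We claim that $b_k>0$ for any such $k$. By (2.7), positivity then propagates around the cycle.

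Suppose $b_k\le0$. By (2.6), $\eta_k\le h/2$ and $\xi_k>0$. Put $R_k=\sqrt{2S_k}\ge c$. Equality in (2.5) at $k$ and inequality at $k-1$ give
$$\xi_k-\eta_k\ge|\xi_k|+|\eta_k|-h\ge R_k-h,\qquad\xi_{k-1}\le R_{k-1}+O(h^2).$$
By (2.4),
$$g_k+h\tau_k+R_k-R_{k-1}\le h+O(h^2).$$
Thus $g_k=O(h)$. We must be in case (H4a), with $\operatorname{dist}(s_k,\Lambda)=o(1)$, and then $R_k-R_{k-1}=hf'(s_k)+o(h)$. The left side is at least $h(t_n+2-o(1))\ge h(\frac32-o(1))$, a contradiction.

Every node is therefore charged with some velocity $j$. By slackness, any solution of (1.4), invariant or not, satisfies at that node
$$|p_1-\gamma_\lambda-(j_1-j_2)|\le h/2,\qquad|p_1+p_2+g-j_2|\le h/2.$$
This determines $p$ up to $O(h)$, and hence also $P$, $u$ and $E$. $\square$

We now have equality in (2.5) for every $k$, and
$$\xi_k^2+\eta_k^2=f_k^2+g_k^2-2E+O(h^2),\qquad\eta_k>0,\qquad|\xi_k+\eta_k-a_k|\le h.\tag{2.8}$$
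From now on $0\le s_k<1$. Let $\sigma_n$ be the largest $s_k\le\frac12$ with $\xi_k<0$, or $0$ if there is none.

**Lemma 2.5.** *Fix a small $\delta>0$. For large $n$ we have $\sigma_n\le z_1+\delta$, and $\xi_k\ge0$ for $\sigma_n<s_k\le1-\delta$. If $s_k\in[\delta,1-\delta]$ and $|s_k-\sigma_n|\ge\delta$, then*
$$\xi_k=\operatorname{sign}(s_k-\sigma_n)f_k+O(h),\qquad\eta_k=g_k+O(h),\tag{2.9}$$
*with constants depending on $\delta$.*

*Proof.* We work on $[\delta/2,1-\delta/2]$, where $f\ge c$. If $\xi_{k-1}\ge0>\xi_k$, then (2.4) gives $|\xi_k|+|\eta_k|\le g_k+O(h)$, contrary to (2.8). So once $\xi_k$ is nonnegative, it stays nonnegative.

From (2.4) and (2.8) we obtain
$$(\eta_k+g_k)(\xi_k-\xi_{k-1})=f_k^2-\xi_k^2+O(h).\tag{2.10}$$
Take a compact subinterval of $(z_1,z_1+\delta/2)$ on which $f>g$. If $\xi_k<0$ there, then $a_k>0$ gives $|\xi_k|\le\eta_k+h$, so $\xi_k^2\le\frac12(f_k^2+g_k^2)+O(h)$. By (2.10), $\xi_k-\xi_{k-1}\ge c$. Since $\xi_k$ is bounded, this cannot hold throughout the subinterval. Hence $\sigma_n\le z_1+\delta/2$, and in our range $\xi_k<0$ exactly when $s_k\le\sigma_n$.

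For $s_k>\sigma_n$, rewrite (2.10) as
$$\xi_k-f_k=\frac{\eta_k+g_k}{\eta_k+g_k+\xi_k+f_k}\,(\xi_{k-1}-f_{k-1})+O(h).$$
The factor lies in $[0,1-c]$. For $s_k\le\min(\sigma_n,z_1)$, rewrite it as
$$\xi_{k-1}+f_{k-1}=\frac{\xi_k+\eta_k+g_k-f_k}{\eta_k+g_k}\,(\xi_k+f_k)+O(h).$$
Here $g_k\ge f_k$, $\xi_k<0$ and $\xi_k+\eta_k>-h$, so the factor lies in $[-Ch,1-c]$. Iterating the first relation forward and the second backward proves the estimate for $\xi_k$. The estimate for $\eta_k$ follows from (2.4). $\square$

Compare (2.9) with (2.3) and use Lemmas 2.3 and 2.4. For **every** choice of solutions $y_n$ of (1.4), we get
$$y_n-y^{\kappa(\sigma_n)}\to0.\tag{2.11}$$

### 2.3. The position of the singularity

**Lemma 2.6.** *If $n$ is large and $\sigma_n\le z_1$, there is $k$ with $s_k\le\sigma_n$, $0<a_k<h$ and $g_k-f_k=O(h)$.*

*Proof.* We first show that, on $[0,z_1]$ and near $s=1$,
$$a_k\ge\tfrac16(g_k-f_k)-Ch,\qquad b_k\le\tfrac32g_k.\tag{2.12}$$
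There $f\le g$ and $g\ge c$. Let $\nu=\sqrt{(f_k^2+g_k^2)/2}$, so that $g_k/\sqrt2\le\nu\le g_k$ and $g_k-\nu\ge(g_k-f_k)/4$. Apply the inequality $g(\eta-\xi)\le g^2+\frac12(\xi^2+\eta^2)$ at $k+1$. With (2.4) and (2.8) it gives $\xi_k\ge-\nu^2/g_k-Ch$.

If $\xi_k\le0$, then (2.8) gives $\eta_k\ge\nu-Ch$, and so
$$\xi_k+\eta_k\ge\frac{\nu(g_k-\nu)}{g_k}-Ch\ge\frac{g_k-f_k}6-Ch.$$
If $\xi_k>0$, then $\xi_k+\eta_k\ge g_k-Ch$. In both cases $\eta_k\le\sqrt2g_k+Ch$. This proves (2.12).

By (2.12), it suffices to find $s_k\le\sigma_n$ with $a_k<h$. Suppose there is none. Multiplying the relations (2.7) gives
$$\sum_k\log(a_k/b_k)=0.\tag{2.13}$$
Fix a small $\delta$. By (2.6), (2.12) and Lemma 2.5, the ratio $a_k/b_k$ is at least

- $\max\big(ch,\ \frac{g_k-f_k}{9g_k}-Ch\big)$ on $[0,\sigma_n]$;
- $(f_k-Ch)/(g_k+Ch)$ on $\Lambda$;
- $1$ on the rest of $(\sigma_n,1-\delta]$;
- a positive constant independent of $\delta$ on $(1-\delta,1)$.

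In case (H4a), the sum in (2.13) is thus at least $(\frac14-z_1)\,n\log n-Cn>0$.

In case (H4b), the first bound is at least $(g_k-f_k)/(10g_k)$, except at $O(\sqrt n)$ nodes within $O(\sqrt h)$ of $Z$. These nodes contribute at least $-C\sqrt n\log n$. The first integrand in (2.2) is negative and has finitely many logarithmic singularities. Therefore $h$ times the sum in (2.13) is at least the left side of (2.2), minus $C\delta+o(1)$. This is positive for small $\delta$.

Both cases contradict (2.13). $\square$

Set $\vartheta_n=t_n+\lambda-\frac18$. Since $r$ is irrational, every point of $[0,\frac14]$ is a limit point of $\vartheta_n$. The next lemma says that the singularity lies essentially at the first point of $Z$ to the right of $\vartheta_n$.

**Lemma 2.7.** *Fix $\lambda$, and suppose that $\vartheta_n\to\vartheta$ and $\sigma_n\to\sigma$ along a subsequence. Then $\sigma\le z_1$, and*

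**(A)** *no $z\in Z$ satisfies $\vartheta<z<\sigma$;*

**(B)** *if $\sigma<z_1$, some $z\in Z$ satisfies $\vartheta\le z\le\sigma$.*

*Proof.* Lemma 2.5 gives $\sigma\le z_1$. Suppose that $s_k\to z\in Z$ with $z<z_1$. By (H2), $f(z)=g(z)=1$ and $f'(z)=g'(z)=0$. By (H3),
$$\tau_k,\ \tau_{k+1}\to\tau:=\lim t_n+\gamma_\lambda'(z)=\tfrac12+\vartheta-z.$$

(A) Let $z\in Z$ with $\vartheta<z<\sigma$, so that $\tau<\frac12$. Choose $k$ with $|s_k-z|\le h$. At $m=k,k+1$ we have $f_m,g_m=1+O(h^2)$. By (2.9), $\xi_m=-1+O(h)$ and $\eta_m=1+O(h)$. Linearizing (2.8) gives
$$\eta_m-\xi_m=2-E+O(h^2).$$
Combining this with (2.4) at $k+1$, we find
$$\xi_k=-1+h\tau+E+o(h),\qquad\eta_k=1+h\tau+o(h).$$
By Lemma 2.3, $\tau+E/h\to(1-r)\tau+r\gamma_\lambda'(z)<\frac12$. Thus $\xi_k<-1+h/2$ and $\eta_k<1+h/2$. As $\pm1\in h\mathbb Z$, (2.6) gives $a_k-b_k\le-1$ and $b_k\le1$. Hence $a_k\le0$, contrary to Lemma 2.4.

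(B) Take $k$ from Lemma 2.6. Along a further subsequence, $s_k\to z\in Z$ with $z\le\sigma<z_1$. Suppose that $z<\vartheta$, so that $\tau>\frac12$.

By (H2), $g_k,g_{k+1}=1+O(h^2)$. Hence $S_k\le1+rh/2+O(h^2)<1+h$, and $S_{k+1}=S_k+o(h)$. Since $G(\xi)+G(\eta)\ge\eta-\xi-1$, relations (2.4) and (2.5) at $k+1$ give $-\xi_k+h\tau\le S_k+o(h)$. Therefore
$$h/2-\xi_k<S_k<1+h.$$

The set $\partial G(\xi_k)+\partial G(\eta_k)$ is an interval with endpoints in $h\mathbb Z$, and it contains $a_k\in(0,h)$. So there is $b\in h\mathbb Z$ with $-b\in\partial G(\xi_k)$ and $b\in\partial G(\eta_k)$. We have $0\le b\le h/2-\xi_k<1+h$, hence $b\le1$. Using $\eta_k\le b+h/2$, we reach the contradiction
$$S_k=b(\eta_k-\xi_k)-b^2\le b(h/2-\xi_k)\le h/2-\xi_k<S_k.\qquad\square$$

*Proof of Theorem 2.1.* Assertions 1 and 2 have been proved, and the last sentence of the theorem follows from Lemma 2.1.

*Assertion 3.* Let $\Sigma_\lambda$ be the set of limit points of $\sigma_n$, and let $K_\lambda=\kappa(\Sigma_\lambda)$. By (2.11), it suffices to show that $Z\subset\Sigma_\lambda\subset[z_0,z_1]$. The second inclusion follows from Lemma 2.7. Given $z\in Z$ and $0<\vartheta<z$, choose a subsequence with $\vartheta_n\to\vartheta$. By (A) and (B), $\Sigma_\lambda$ meets $[\vartheta,z]$. Since $\Sigma_\lambda$ is closed, it contains $z$.

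*Almost every $\lambda$.* Fix $\delta>0$ and let $B_n=\{\lambda:\operatorname{dist}(\sigma_n,Z)\ge\delta\}$. For large $n$ and $\lambda\in B_n$, Lemma 2.5 gives $\sigma_n\le z_1-\delta$. The index $k$ of Lemma 2.6 satisfies $\operatorname{dist}(s_k,Z)=o(1)$, and so $s_k\le\sigma_n-\delta/2$. Since $a_k\notin h\mathbb Z$, one of $\xi_k,\eta_k$ is a corner. Label $\lambda$ by $k$, by the variable which is a corner, and by its value. There are $O(n^2)$ labels.

Take two parameters with the same label, and denote differences between the corresponding quantities by $\Delta$. Lemma 2.3 gives $\Delta E,\Delta T=O(h^8)$. For $s_k\le s_m\le s_k+\delta/4$, both solutions satisfy $\xi_m=-f_m+O(h)$ and $\eta_m=g_m+O(h)$. Subtracting the equalities (2.5), and then the relations (2.4), gives
$$\Delta\eta_m=\Big(\frac{f_m}{g_m}+O(h)\Big)\Delta\xi_m+O(h^8),$$
$$\Delta\xi_{m-1}=\Big(1-\frac{f_m}{g_m}+O(h)\Big)\Delta\xi_m+\big(\chi(s_m)-\chi(s_{m-1})\big)\Delta\lambda+O(h^8).$$
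The factor of $\Delta\xi_m$ in the second relation has modulus at most $1-c$. Backward iteration yields $|\Delta\xi_{k+1}|\le Ch|\Delta\lambda|+Ch^8$.

At $m=k,k+1$ we have $f_m/g_m=1+O(h)$, and $\chi'(s_k)=1+o(1)$. Consequently both $\Delta\xi_k$ and $\Delta\eta_k$ have the form
$$h(1+o(1))\Delta\lambda+O(h^8).$$
One of them is zero, so $\Delta\lambda=O(h^7)$. Thus $B_n$ has outer measure $O(n^{-5})$. The Borel-Cantelli lemma, applied for $\delta=1,\frac12,\frac13,\dots$, gives $\Sigma_\lambda=Z$ for almost every $\lambda$.

*Residual $\lambda$.* Let $(z,z')$ be a component of $[z_0,z_1]\setminus Z$, let $\sigma\in(z,z')$ be rational, and let $m$ be a large integer. Let $\mathcal U$ be the set of $\lambda$ such that, for some $n\ge m$, all solutions of (1.4) satisfy $|8P_1-\kappa(\sigma)|<1/m$. By the compactness in Lemma 1.2, $\mathcal U$ is open.

Given $\lambda_1<\lambda_2$, choose a subsequence along which $\vartheta_n$ tends to a limit smaller than $z$ for $\lambda_1$, and larger than $z$ for $\lambda_2$. By Lemma 2.7, along it $\limsup\sigma_n\le z$ for $\lambda_1$, and $\liminf\sigma_n\ge z'$ for $\lambda_2$. Hence, for large $n$ in this subsequence, the two values of $8P_1$ lie on opposite sides of $\kappa(\sigma)$. By the connectedness in Lemma 1.2, some $\lambda\in[\lambda_1,\lambda_2]$ has a solution with $8P_1=\kappa(\sigma)$. By Lemma 2.4, this $\lambda$ belongs to $\mathcal U$ if $n$ is large.

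So these countably many sets $\mathcal U$ are open and dense. On their intersection, $\Sigma_\lambda=[z_0,z_1]$. $\square$

**Remark 2.1.** For $N\ge3$, add $\sum_{l\ge3}(\frac12v_l^2+\sin^2\pi x_l)$ to $L_\lambda$ and take $Q=(r,r,0,\dots,0)$. The minimizing measure remains unique and hyperbolic, and the value of (1.4) is unchanged. Every solution restricts on $\{x_3=\dots=x_N=0\}$ to a solution of the two dimensional problem. Divergence therefore occurs in every dimension $N\ge2$.

## 3. WEAK KAM INTERPRETATION OF THE LIMIT POINTS

The functions (2.3) satisfy the Hamilton-Jacobi equation away from a convex corner. They are *forward weak KAM solutions*, that is, viscosity solutions of $-H(x,P+Du)=E$ (see [6]). We now show that limit points have this property in a class of problems without any symmetry. The proof combines the classical one-sided estimate of second differences with the argument of [2] for monotone schemes.

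**Theorem 3.1.** *Let $L=\frac12|v|^2+V(x)$ with $V\in C^2(\mathbb T^N)$. Set $M=\max_l\|\partial_l^2V\|_\infty$ and $C_V=1+\sqrt{2M}$, and assume that $\min_lQ_l>2C_V$. Then every sequence of solutions of (1.4) is precompact. Each limit point $(u,E,P)$ solves (1.2), and $u$ is a viscosity solution of $-H(x,P+Du)=E$ on $\mathbb T^N$. In particular, the whole sequence converges if only one triple has these properties.*

*Proof.* Suppose first that a solution of (1.4) satisfies
$$p_l(i)>h\qquad\text{for all } i \text{ and } l.\tag{3.1}$$
By slackness, a minimizer of (1.3) charges only pairs with $|j_l-p_l(i)|\le h/2$, so that $j_l>0$. If it charges the node $i$, closedness forces it to charge every $i+he_l$. Thus it charges all nodes, and
$$\sum_lG(p_l(i))=V(i)-E\qquad\forall i\in I.\tag{3.2}$$

Fix $l$ and write $\Delta_l\phi(i)=\phi(i+he_l)-2\phi(i)+\phi(i-he_l)$. Let $i$ minimize $\Delta_lu$, so that $\Delta_lp_m(i)=D_m^n\Delta_lu(i)\ge0$ for every $m$. Let $j$ be a velocity charged at $i$. The functions $\psi_m=G(p_m)-j_mp_m+\frac12j_m^2$ are nonnegative and vanish at $i$. Applying $\Delta_l$ to (3.2) gives
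$$Mh^2\ge\sum_m\big(\Delta_l\psi_m(i)+j_m\Delta_lp_m(i)\big)\ge\psi_l(i-he_l)\ge\tfrac12\big(p_l(i-he_l)-j_l\big)^2-\tfrac18h^2.$$
Since $\Delta_lu(i)=h\big(p_l(i)-p_l(i-he_l)\big)$, it follows that $\Delta_lu\ge-C_Vh^2$ everywhere.

Along each closed grid line in the direction $e_l$, the function $p_l$ has mean $P_l$ and decreases by at most $C_Vh$ per step. Hence $|p_l-P_l|\le C_V$. As $Q_l$ is an average of charged values $j_l$, we have $Q_l\le P_l+C_V+h/2$. For large $n$ this gives
$$p_l(i)\ge Q_l-2C_V-h/2\ge c>2h.\tag{3.3}$$

Now consider the potentials $\lambda V$, $0\le\lambda\le1$. Since (3.1) implies (3.3) for each of them, condition (3.1) defines an open and closed subset of the connected set of Lemma 1.2. This subset is nonempty: for $\lambda=0$, averaging gives a solution with $u=0$, and slackness gives $|P_l-Q_l|\le h/2$. Thus (3.2) and (3.3) hold for all solutions.

By Lemma 1.1, any sequence of solutions has a subsequence converging to a triple $(u,E,P)$ with $u$ Lipschitz. By (3.3), $P_l+\partial_lu\ge c$ almost everywhere.

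Let $\phi$ be smooth. If $u-\phi$ has a strict local maximum at $x$, there are nodes $i_n\to x$ with
$$0<p_l(i_n)\le P_{n,l}+D^n_l\phi(i_n).$$
Then (3.2) gives $H(x,P+D\phi(x))\ge-E$. At a strict local minimum, $P_l+\partial_l\phi(x)\ge c$, and there are nodes $i_n\to x$ with
$$0<P_{n,l}+D^n_l\phi(i_n)\le p_l(i_n).$$
This gives the opposite inequality. So $u$ is a viscosity solution, and in particular the triple is admissible for (1.2).

Finally, along the same subsequence, any weak limit point of minimizers of (1.3) is closed, has mean velocity $Q$, and has action $E+P\cdot Q$. By weak duality, the triple solves (1.2). $\square$

The dual solution $y^*$ used in [9] comes from the $C^1$ subsolutions of Fathi and Siconolfi [7]. Under the assumptions of Theorem 3.1, such a triple can be a limit point only if its subsolution is a classical solution on the whole torus. The graph of $P+Du$ is then an invariant torus [6].
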